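# FRAMELET-BASED INPAINTING CAN DIVERGE ON AN ALMOST PERIODIC IMAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chan and Shen proved that their framelet inpainting algorithm converges on every finite image, and asked for a rate and for an infinite dimensional extension. We show that the algorithm can diverge on the pixel lattice $\mathbb Z^2$. For the piecewise linear and cubic B-spline framelets, any number of levels, and the thresholds of their experiments, we construct an image on which the iterates oscillate forever at a positive proportion of the pixels and are not Cauchy in mean square. The missing pixels are isolated and periodically placed. The image has finitely many gray values and agrees with periodic images outside sets of arbitrarily small density. One image works for all local initialization rules with a prescribed radius and bound. Consequently, on finite images, the root mean square distance to the minimizers has no rate of decay independent of the image size.

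**Key words.** Tight frame, inpainting, forward-backward splitting, divergence

## 1. Introduction

In image inpainting, an image $g$ is observed on a set $\Lambda$ of pixels and has to be filled in elsewhere. Cai, Chan and Shen [7] do this by the iteration
$$f_{n+1}=\mathcal P_\Lambda g+(\mathcal I-\mathcal P_\Lambda)\mathcal A^*\mathcal T_\lambda(\mathcal Af_n),\tag{1.1}$$
where $\mathcal P_\Lambda$ sets the pixels outside $\Lambda$ to zero, $\mathcal A$ is an undecimated framelet transform, and $\mathcal T_\lambda$ is soft thresholding. Using [11], they prove that on a finite image (1.1) converges to a minimizer of a convex functional. They close with two problems: to find the rate, and to pass to infinite dimensions.

Several positive results bear on these problems. Objective values converge at the rate $O(1/n)$, or $O(1/n^2)$ after acceleration [5, 16]. Linear rates for iterative thresholding are known, with constants that depend on the instance [6, 10], and a convergence factor for a related framelet algorithm is given in [8]. For square summable data and thresholds bounded away from zero, iterative thresholding converges in norm [11, 12]; see [9] for framelet deconvolution.

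A large photograph, however, has bounded gray values and an energy proportional to its area, and errors are measured per pixel, as in the PSNR. Since (1.1) is local, its large-size limit is the same iteration on bounded images over $\mathbb Z^2$. The theorem of [7] gives convergence there when the image, the mask and the initial guess are periodic. We show that periodicity cannot be relaxed to almost periodicity in the mean, even when every missing pixel is surrounded by known ones.

More precisely, take either framelet of [7], with any number of levels and either of the two threshold choices tested there, and fix $R$. Theorem 4.4 gives a periodic mask and an image with finitely many gray values that agrees with periodic images outside sets of arbitrarily small density. Start from any initial guess obtained by a translation invariant rule of radius $R$ with values in $[-R,R]$. Then a positive proportion of the pixels oscillate forever with a fixed amplitude, and infinitely many iterates are pairwise separated in mean square. On large finite crops, no fixed number of iterations brings the root mean square error below a positive constant (Corollary 5.1).

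The closest earlier results are the examples of weak but not strong convergence due to Baillon [2] and Hundal [13], and their recent developments by Bauschke and Tung [3, 4]. In those examples the convex function is designed freely, and every coordinate converges. Here the filters and thresholds are prescribed, only the data are chosen, and the individual pixels diverge. The effect also differs from the classical oscillation of the heat equation on bounded data that have no mean [15].

Three ideas are borrowed. Turning a vector through many small angles with little loss of length is the mechanism of [2, 13]. Building a limit from periodic systems by ever sparser changes follows Anosov and Katok [1]. Encoding linear constraints in a structured imaging problem is in the spirit of Průša and Werner [14].

Section 2 fixes the notation. Section 3 encodes linear recursions in images, and Section 4 proves divergence. Finite images are treated in Section 5, and Section 6 concludes.

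## 2. Framelets and the Inpainting Algorithm

### 2.1. Framelets on $\mathbb Z^2$

An image is a function on $\mathbb Z^2$, and $X_1,X_2$ are the forward shifts in the two coordinates. Fix $r\in\{2,4\}$ and $L\ge1$. For $0\le i\le r$ and $1\le \ell\le L$, let
$$h_i(X)=\binom ri^{1/2}2^{-r}(X+1)^{r-i}(X-1)^i,\qquad H_{\ell,i}(X)=h_i(X^{2^{\ell-1}})\prod_{j=0}^{\ell-2}h_0(X^{2^j}).$$
The *band* $(\ell,i,j)$ is the operator $H_{\ell,i}(X_1)H_{\ell,j}(X_2)$. The transform $\mathcal A$ consists of the high-pass bands, for which $(i,j)\neq(0,0)$, and the low-pass band $(L,0,0)$. It satisfies $\mathcal A^*\mathcal A=\mathcal I$. Up to signs and shifts, which do not affect (1.1), this is the piecewise linear ($r=2$) or cubic ($r=4$) system of [7]. Each filter has $\ell_1$-norm at most 1 and is supported in a square of side less than $d=r2^L$.

The high-pass bands of level $\ell$ have threshold $\lambda_\ell$, and the low-pass band has threshold $\lambda_0$. We assume
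$$0<\lambda_1\le1,\qquad 0\le\lambda_\ell\le\lambda_1\quad(0\le\ell\le L).\tag{2.1}$$
The bound $\lambda_1\le1$ is a normalization, because (1.1) commutes with a common scaling of the data and the thresholds. Thus (2.1) covers both choices in [7, (6.1), (6.2)]. There $\lambda_\ell$ is proportional to $2^{-\ell/2}$ for $\ell\ge1$, and $\lambda_0$ is $\lambda_L$ or $0$.

### 2.2. The iteration

Let $U=\mathbb Z^2\setminus\Lambda$. The map $\mathcal C=\mathcal I-\mathcal T_\lambda$ clips each coefficient to its interval $[-\lambda_\ell,\lambda_\ell]$. On images equal to $g$ on $\Lambda$, (1.1) reads
$$f_{n+1}=\mathcal Sf_n,\qquad \mathcal Sf=f-\mathcal P_U\mathcal A^*\mathcal C\mathcal Af .$$
One step changes each pixel by a bounded amount, and $f_n(p)$ depends only on the mask and on $f_0$ within $\ell_\infty$-distance $nd$ of $p$. We refer to this as *locality*.

An *$R$-local rule* sets $f_0=g$ on $\Lambda$. At each $p\in U$, it computes $f_0(p)\in[-R,R]$ from the relative positions and values of the known pixels in $p+[-R,R]^2$, by one arbitrary function. For images with a given gray range and large $R$, this includes constant filling and interpolation by any fixed stencil.

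Lower and upper densities are taken along the squares $[-N,N]^2$. For periodic images, $\|\cdot\|$ is the root mean square norm.

**Lemma 2.1.** *Let $U$ and $g$ be invariant under a lattice of rank two. Consider $\mathcal S$ on the images that are invariant under this lattice and equal to $g$ on $\Lambda$, and suppose that it has a fixed point $f^*$. Then:*

(a) *$\mathcal S$ is nonexpansive;*

(b) *$f$ is a fixed point if and only if $\mathcal C\mathcal Af=\mathcal C\mathcal Af^*$;*

(c) *$\mathcal S^nf_0$ converges to a fixed point, uniformly for $f_0$ in bounded sets.*

*Proof.* Put $v=\mathcal C\mathcal Af-\mathcal C\mathcal Af'$. Clipping is monotone and 1-Lipschitz, so $\langle v,\mathcal A(f-f')\rangle\ge\|v\|^2$. Since $f-f'$ is supported on $U$ and $\|\mathcal A^*\|\le1$,
$$\|\mathcal Sf-\mathcal Sf'\|^2\le\|f-f'\|^2-\|\mathcal C\mathcal Af-\mathcal C\mathcal Af'\|^2.\tag{2.2}$$
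This gives (a) and the nontrivial direction of (b). With $f'=f^*$, it shows that an orbit is bounded and that its increments tend to zero. The space is finite dimensional, so the orbit has a cluster point. This point is fixed, and by (a) it is the limit. Uniformity follows from the equicontinuity of the maps $\mathcal S^n$. □

## 3. Encoding Recursions in Images

In this section we construct images whose fixed points are the solutions of a prescribed constrained recursion in $\mathbb R^4$. A constant $\rho\ge1$ is fixed throughout. Its value is chosen in Section 4.2.

### 3.1. Programs and cells

An *instruction* is a matrix $B$ acting on a state $\sigma\in\mathbb R^4$, possibly with a side condition. We use the following finite list:

- *idle*: $B=I$, with the condition $\sigma_4=1$;
- *test*: $B=I$, with the condition $\sigma_1\ge0$;
- *double* and *halve*: $B=2I$ and $B=\frac12I$;
- *elementary*: add one coordinate to another, subtract it from another, or negate one coordinate.

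The elementary matrices generate $GL_4(\mathbb Z)$. A *program* $w$ assigns an instruction $B_i$ to each *site* $i\in\mathbb Z$. A *run* is a sequence $\sigma^i\in[-\rho,\rho]^4$ that satisfies $\sigma^{i+1}=B_i\sigma^i$ and the side conditions.

We first express runs through variables $t_a$ indexed by *cells* $a\in\mathbb Z^2$, with $t_a=0$ outside a set $\Gamma$. We allow three kinds of constraints:

- a *bound* confines $t_a$ to a closed subinterval of $[-2\rho,2\rho]$, and every $a\in\Gamma$ has one;
- a *tie* is an equation $t_a=t_{a'}$ between horizontally or vertically adjacent cells;
- a *square* is an inequality $t_a-t_{a+(1,0)}-t_{a+(0,1)}+t_{a+(1,1)}\ge0$.

**Lemma 3.1.** *There is a fixed set $\Gamma$, invariant under translation by $(48,-48)$ and at bounded distance from the line $a_1+a_2=0$, such that the runs of any program correspond bijectively to the solutions of a system of bounds, ties and squares.*

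*Near the cell $(48i,-48i)$, each $t_a$ is zero, a coordinate, or a sum of two coordinates of states at sites near $i$. These formulas and the constraints depend only on the instructions near $i$, in the same way for every $i$. The formulas do not involve $\rho$. Each coordinate of $\sigma^i$ is the value of a cell whose position does not depend on the program.*

*Proof.* Call the cell $(2x,2y)$ the *node* $(x,y)$, and call a cell between two adjacent nodes a *link*. Cells with two odd coordinates will lie outside $\Gamma$.

Consider a node with value $t$ whose four links have values $t_\uparrow,t_\downarrow,t_\leftarrow,t_\rightarrow$. The four squares that contain it read
$$t\ge t_\uparrow+t_\rightarrow,\quad t\ge t_\downarrow+t_\leftarrow,\quad t\le t_\uparrow+t_\leftarrow,\quad t\le t_\downarrow+t_\rightarrow.\tag{3.1}$$
Their slacks sum to zero. Imposing all four is therefore equivalent to $t_\uparrow=t_\downarrow$, $t_\leftarrow=t_\rightarrow$ and $t=t_\uparrow+t_\leftarrow$. We call this a *crossing*.

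Each site $i$ has five columns and 24 rows.

- Column $j$, for $0\le j\le4$, consists of the nodes $(24i+j,y)$ with $-24i-23\le y\le-24i+24$, the links between them, and one more link at each end.
- Row $j$, for $0\le j\le23$, consists of the nodes $(x,-24i-j)$ with $24i\le x\le24i+29$, the links between them, and one more link at the left end.

Each row of site $i$ meets exactly the ten columns of sites $i$ and $i+1$. At one of these ten nodes, selected below, tie the node to its four links. Make the other nine crossings. Tie each remaining node of the row to its adjacent links in the row. All links of a column now carry one value, and each row carries a copy of the value of its selected column.

Column 0 is to carry $0$, and column $j\ge1$ is to carry $\sigma^i_j$. A bound on the top link of each column enforces the value $0$, or the range $[-\rho,\rho]$ together with any side condition. All other cells receive the bound $[-2\rho,2\rho]$.

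Group the rows into eight consecutive triples. Join the three last nodes of each triple by two vertical links, tied to the top and bottom node respectively. The middle node then sees the values of the three rows as $t_\uparrow,t_\leftarrow,t_\downarrow$. The tie $t=t_\downarrow$ with the third inequality of (3.1) gives $t_\downarrow\le t_\uparrow+t_\leftarrow$. Alternatively, the tie $t=t_\uparrow$ with the second inequality gives $t_\uparrow\ge t_\downarrow+t_\leftarrow$.

Two triples can thus impose any equation $u+u'=u''$ among the ten column values, with repetitions allowed. For every instruction, $\sigma^{i+1}=B_i\sigma^i$ consists of four such equations. Select the columns accordingly, and let $\Gamma$ be the set of all cells used. □

### 3.2. The finest band of highest order

The cell $a$ is given the four pixels $2ra+r\epsilon$, $\epsilon\in\{0,1\}^2$. Let $U_0$ be the set of pixels of the cells in $\Gamma$. The *pattern* of $t$ is the image supported on $U_0$ with
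$$x(2ra+r\epsilon)=(-1)^{\epsilon_1+\epsilon_2}t_a.$$
All constraints will be imposed through the band $D=(1,r,r)$:
$$(Dx)(q)=4^{-r}\sum_{k,l=0}^r(-1)^{k+l}\binom rk\binom rl\,x(q+(k,l)).$$
We identify $q$ with its *window* $q+[0,r]^2$.

**Lemma 3.2.** *Let $-1<\theta\le0$ and $K_1\ge2\rho$. There is a $(2r\mathbb Z)^2$-periodic function $z$ with $D^*z=-\theta\lambda_1$ on $(r\mathbb Z)^2$, and for each program there is a function $b$, with the following properties.*

(a) *An image $x$ supported on $U_0$ satisfies $\mathcal C(b+Dx)=z$ at all windows meeting $U_0$ if and only if it is the pattern of a solution of the system in Lemma 3.1. Here $\mathcal C$ clips at $\lambda_1$.*

(b) *We have $-1-2\rho\le b\le1+K_1$, and $b\ge K_1$ on a coset of $(2r\mathbb Z)^2$.*

(c) *The value $b(q)$ is determined by the residue of $q$ modulo $2r$ and the constraints near $q$.*

*Proof.* Let the *type* $(k,l)\in\{0,\dots,r\}^2$ of $q$ be the pair of distances from $q_1,q_2$ to $2r\mathbb Z$. Give this type the weight $\binom rk\binom rl$, and call it *inner* if $kl=0$. We choose numbers $\zeta(k,l)$ such that
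$$\sum_{k,l}\binom rk\binom rl\zeta(k,l)=4^r\theta,\tag{3.2}$$
with $|\zeta|<1$ on the inner types, $\zeta=\pm1$ on the others, and $\zeta(r/2,r/2)=\zeta(r,r)=-1$.

To do so, put $\zeta=2s-1$ on the inner types, which have total weight $2^{r+1}-1$. Put $\zeta=1$ on a set $S$ of non-inner types that avoids the two prescribed ones, and $\zeta=-1$ elsewhere. Then (3.2) becomes
$$s(2^{r+1}-1)+\operatorname{weight}(S)=\tfrac12 4^r(1+\theta)\in(0,\tfrac124^r].$$
Each type available for $S$ has weight less than $2^{r+1}-1$: the comparison is $2<7$ for $r=2$ and at worst $24<31$ for $r=4$. As these types are added to $S$ one at a time and $s$ ranges over $(0,1)$, the left side covers $(0,11)$ or $(0,219)$ respectively. Hence a solution exists.

Set $z(q)=-\lambda_1(-1)^{k+l}\zeta(k,l)$. A pixel of $(r\mathbb Z)^2$ lies in exactly one window of each type $(k,l)$, with coefficient $4^{-r}(-1)^{k+l}\binom rk\binom rl$. So (3.2) gives $D^*z=-\theta\lambda_1$ there.

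On inner windows put $b=z$. As $|z|<\lambda_1$, the condition in (a) is $Dx=0$. The types $(0,r/2)$ and $(r/2,0)$ then force $x$ to be a pattern. Conversely, $Dx$ vanishes on all inner windows when $x$ is a pattern.

On the other windows put $b=z+\mu\operatorname{sgn}z$, so that the condition is
$$(\operatorname{sgn}z)\,Dx\ge-\mu .$$
We choose $\mu=\mu(q)$ as follows.

- The windows of type $(r/2,r/2)$ are centered at the pixels of the cells and have $z=\lambda_1$. At $\epsilon=(0,0)$ and $\epsilon=(1,0)$, $Dx$ is a positive multiple of $t_a$ and of $-t_a$. Suitable values $|\mu|\le2\rho$ impose the bound on $t_a$. At $\epsilon=(1,1)$ take $\mu=K_1$, for every cell of $\mathbb Z^2$.
- Two adjacent cells $a,a'$ share two windows of type $(r,r/2)$ or $(r/2,r)$. These have the same $z$, and their values $Dx$ are opposite nonzero multiples of $t_a-t_{a'}$. Taking $\mu=0$ on both imposes a tie.
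- A window of type $(r,r)$ has $z=\lambda_1$, and $4^rDx$ is the left side of a square constraint. Taking $\mu=0$ imposes that constraint.

Everywhere else take $\mu=2\rho$. Conditions with $\mu\ge2\rho$ follow from the bounds, because $|Dx|\le\|x\|_\infty\le2\rho$. This proves (a). Parts (b) and (c) are immediate from the construction. □

### 3.3. The image

It remains to find an image with $Dg=b$ whose other bands are saturated. The *site of a pixel* $p$ is $\lfloor-p_2/(96r)\rfloor$.

**Proposition 3.3.** *There are an integer $W$ and a set $U\subset(r\mathbb Z)^2$, both depending only on $r,L$, with $U$ invariant under $(2W,0)$ and $(96r,-96r)$, such that the following holds. Each program $w$ has an image $g_w$ with finitely many values, all in $[1,C]$, where $C=C(r,L,\rho)$. It also has a linear map $\sigma\mapsto x_w[\sigma]$, independent of $\rho$ and the thresholds, from solutions of its recursion to images supported on $U$. These satisfy:*

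(a) *Both $g_w$ and $x_w[\sigma]$ have period $(2W,0)$. At a pixel of site $i$, they depend only on the instructions and states at bounded distance from $i$. Shifting the sites by one translates both images by $(96r,-96r)$.*

(b) *Each $\sigma^i_j$ is the value of $x_w[\sigma]$ at a pixel $p_{i,j}=p_{0,j}+i(96r,-96r)$ that does not depend on $w$.*

(c) *Suppose $w$ has period $P$ and has a run of period $P$. Then the fixed points for the data $g_w$ that are invariant under $(2W,0)$ and $P(96r,-96r)$ are exactly the images $g_w+x_w[\sigma]$, where $\sigma$ is a run of period $P$.*

*Proof.* Take a multiple $W$ of $r$ such that $|p_1+p_2|\le W-2d$ on $U_0$. We define everything on the strip $-W\le p_1+p_2<W$ and extend with period $(2W,0)$. In particular, $U_0$ extends to $U$, and the pattern from Lemma 3.1 extends to $x_w[\sigma]$. Call a framelet coefficient *relevant* if its support meets $U_0$. The support of such a coefficient lies in the strip.

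Let $\chi=0$ if $\lambda_0=0$, and $\chi=1$ otherwise. Apply Lemma 3.2 with $\theta=\lambda_0/\lambda_1-\chi\in(-1,0]$. Put $g'(p)=0$ for $p_1+p_2<-W$. Determine the other values, in increasing order of $p_1+p_2$, from
$$(Dg')(p-(r,r))=b(p-(r,r)).$$
On the strip, each value of $g'$ is a fixed linear combination of boundedly many nearby values of $b$. Define there
$$g_w(p)=g'(p)+K_2(p_1+p_2+W+1)^{2r-1}+\chi K_3\bigl(1-(-1)^{p_1}\bigr).\tag{3.3}$$
The last two terms are annihilated by every band $(\ell,r,r)$. In particular, $Dg_w=b$ on the relevant windows. We choose $K_1,K_2,K_3$ in turn, depending only on $r,L,\rho$.

For $\ell\ge2$, the band $(\ell,r,r)$ equals $Q(X_1)Q(X_2)D$, where $Q=H_{\ell,r}/h_r$. The polynomial $Q$ has nonnegative coefficients, and those of $1,X,\dots,X^{2r}$ are positive. By Lemma 3.2(b), the relevant coefficients of $g_w$ in these bands exceed $1+2\rho$ once $K_1$ is large.

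Every band $(\ell,i,j)$ is $(X_1-1)^i(X_2-1)^j$ times a nonzero polynomial with nonnegative coefficients. If $i+j<2r$, the difference of order $i+j$ of $u^{2r-1}$ is at least 1 for $u\ge1$. For large $K_2$, the sum of the first two terms of (3.3) therefore has relevant coefficients exceeding $1+2\rho$ in all these bands. We also make this sum at least 1 on the strip.

The last term of (3.3) adds $\chi K_3$ to the low-pass band and $-\chi K_3(-1)^{q_1}$ to the band $(1,r,0)$. It affects no other band. Take $K_3$ large. Then, whenever $\|x\|_\infty\le2\rho$, the relevant entries of $\mathcal C\mathcal A(g_w+x)$ outside the band $D$ are:

- $\lambda_0$ in the low-pass band;
- $-\lambda_1(-1)^{q_1}$ in the band $(1,r,0)$, if $\chi=1$;
- the constant $\lambda_\ell$ in each remaining band of level $\ell$.

Let $\sigma$ be a run and $x=x_w[\sigma]$. The relevant entries in the band $D$ then equal $z$. Adjoints of high-pass bands annihilate constants, and $p_1$ is even on $U$. Hence
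$$\mathcal A^*\mathcal C\mathcal A(g_w+x)=\lambda_0-\chi\lambda_1-\theta\lambda_1=0\quad\text{on }U,$$
so $g_w+x$ is a fixed point. Under the hypothesis of (c), Lemma 2.1(b) shows that every periodic fixed point has the same clipped coefficients. By Lemma 3.2(a), it comes from a run. This proves (c), and the other assertions follow from the construction. □

## 4. Divergence Analysis

We now modify a periodic program infinitely often. Each modification is so sparse that it barely affects the early iterates, yet it changes their limit. The thresholds and $R$ are fixed, and "rule" means $R$-local rule.

### 4.1. Sparse modifications

Let $\mathbf G$ be the group of matrices in $GL_4(\mathbb Z)$ with last row $(0,0,0,1)$. It acts affinely on $\xi\in\mathbb R^3$ through the vectors $(\xi,1)$.

A *loop* is a program $w$ of some period $P$, idle at site 0, together with a $P$-periodic sequence of matrices $G_i$ such that $G_{i+1}=B_iG_i$ and $G_0\in\mathbf G$. Its runs are the sequences $\sigma^i=G_i(\xi,1)$, with $\xi$ in a compact *feasible set* $\mathbf K_w\subset\mathbb R^3$. For any $\xi\in\mathbb R^3$, write $x_w(\xi)$ for the corresponding image $x_w[\sigma]$. By Proposition 3.3(b),
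$$\|v\|_w=\|x_w(v)-x_w(0)\|$$
is a Euclidean norm on $\mathbb R^3$.

Suppose $\mathbf K_w\ne\emptyset$. By Lemma 2.1 and Proposition 3.3(c), the iterates for $g_w$ started by a rule converge to $g_w+x_w(\xi_w)$ for some $\xi_w\in\mathbf K_w$. The point $\xi_w$ may depend on the rule, but the convergence is uniform over all rules.

An *operation* consists of two maps $M_+,M_-\in\mathbf G$ and a primitive vector $h\in\mathbb Z^4$. Put
$$\mathbf K'=\{\xi:\ M_+\xi\in\mathbf K_w,\ M_-\xi\in\mathbf K_w,\ h\cdot(\xi,1)\ge0\},\tag{4.1}$$
$$\|v\|_*^2=\tfrac12\sum_\pm\|M_\pm v-M_\pm0\|_w^2.\tag{4.2}$$
Unless stated otherwise, $M_\pm$ are the identity and $h=(0,0,0,1)$.

**Lemma 4.1.** *Let $w$ be a loop of period $P$, and consider an operation with $\mathbf K'\ne\emptyset$. There is an integer $k$ such that, for all large $\nu$, overwriting the sites in $[\nu P,\nu P+k)+2\nu P\mathbb Z$ produces a loop $w'$ of period $4\nu P$ with the following properties.*

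(a) *At sites that are not overwritten, $G_i'=G_iM_+$ if $i\in[-\nu P,\nu P)+4\nu P\mathbb Z$, and $G'_i=G_iM_-$ otherwise. Moreover, $\mathbf K_{w'}=\mathbf K'$.*

(b) *As $\nu\to\infty$, the norms $\|\cdot\|_{w'}$ tend to $\|\cdot\|_*$. Uniformly over all rules and all $y\in\mathbf K'$,*
$$\|\xi_{w'}-y\|_*^2\le\tfrac12\sum_\pm\|\xi_w-M_\pm y\|_w^2+o(1).\tag{4.3}$$

*Proof.* Choose $Z\in GL_4(\mathbb Z)$ with first row $h$. Starting at site $\nu P$, write the following instructions:

1. halve $e$ times;
2. apply $ZM_+^{-1}G_0^{-1}$ by elementary instructions;
3. test;
4. apply $G_0M_-Z^{-1}$ by elementary instructions;
5. double $e$ times.

This word takes $G_0M_+(\xi,1)$ to $G_0M_-(\xi,1)$, and its test reads $2^{-e}h\cdot(\xi,1)\ge0$. For a large fixed $e$, no intermediate state has a larger $\ell_\infty$-norm than both end states.

Starting at site $3\nu P$, write the same word with $+$ and $-$ exchanged. Pad both words with idle instructions to a common length $k$ divisible by $P$, and repeat with period $4\nu P$. For large $\nu$, each unmodified stretch contains a full period of $w$. This gives (a).

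Away from the overwritten sites, $x_{w'}(y)$ equals $x_w(M_+y)$ on one half of the period and $x_w(M_-y)$ on the other. The remaining pixels form a proportion $O(1/\nu)$, and the matrices $G_i'$ are bounded independently of $\nu$. Hence the norms converge.

Given $\varepsilon>0$, choose $\tau$ so that the iterate $f_\tau$ for $g_w$ is within $\varepsilon$ of its limit for every rule. By locality, the iterate $f'_\tau$ for $g_{w'}$ agrees with $f_\tau$ outside a proportion $O(1/\nu)$ of the pixels, and it is bounded independently of $\nu$. The same holds for $g_{w'}$ and $g_w$. Thus
$$\|f'_\tau-g_{w'}-x_{w'}(y)\|^2=\tfrac12\sum_\pm\|f_\tau-g_w-x_w(M_\pm y)\|^2+O(1/\nu).$$
Since $g_{w'}+x_{w'}(y)$ is a fixed point, Lemma 2.1(a) shows that the left side is at least $\|\xi_{w'}-y\|_{w'}^2$. Let $\nu\to\infty$ and then $\varepsilon\to0$. □

We apply this lemma through a compactness argument. Fix a loop $w$, a compact set $\Xi\subset\mathbf K_w$ containing $\xi_w$ for every rule, and a finite list of operations with nonempty feasible sets. An *ideal chain* is a sequence of norms and feasible points that starts with $\|\cdot\|_w$ and a point of $\Xi$, and follows (4.2) and (4.3) without error terms.

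Suppose that the final norm and point of every ideal chain lie in a given open set. Then so do the actual final norm and point, for all rules, provided each $\nu$ is large enough given the previous ones. Otherwise we could let the errors tend to zero and extract a subsequence converging to an ideal chain that ends outside the open set.

### 4.2. Moving the error to larger scales

Write $\xi=(\alpha,\beta,\gamma)$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. The first loop is idle everywhere, with $G_i(\xi,1)=(\xi-e_1,1)$. Its feasible set is $e_1+[-\rho,\rho]^3$.

Denote its norm by $|\cdot|_0$, and rescale $\|\cdot\|$ once so that $|e_3|_0=1$. This norm does not depend on $\rho$, $R$ or the thresholds. Define $\gamma_0$ and $\omega>0$ by
$$|e_1-te_3|_0^2=(\gamma_0-t)^2+\omega^2\qquad(t\in\mathbb R).$$
For an integer $\kappa\ge2$, to be taken large, put
$$\psi_k(\xi)=\kappa^{k+1}(\beta-k\alpha),\qquad |\xi|_m^2=|\xi|_0^2+\sum_{0\le k<m}\psi_k(\xi)^2.$$
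In this subsection, the constants in $O(\cdot)$ depend only on $|\cdot|_0$.

**Lemma 4.2.** *For every $m\ge0$ the following hold.*

(a) *$\sum_{k\le m}|\psi_k(\xi)|\le9|\xi|_{m+1}$.*

(b) *Suppose $\alpha\ge0$, $\beta\ge(m+1)\alpha$, and $|\xi-te_3|_{m+1}^2=|e_1-te_3|_0^2+O(1/\kappa)$ for $t=0,\pm1$. Then*
$$\gamma=\gamma_0+O(1/\kappa),\qquad\psi_m(\xi)=\omega+O(1/\kappa),\qquad\sum_{k<m}|\psi_k(\xi)|=O(1/\kappa).$$

*Proof.* For $k=m-j<m$ we have
$$\beta-k\alpha=j(\beta-(m-1)\alpha)-(j-1)(\beta-m\alpha).$$
So $|\psi_k(\xi)|\le2j\,2^{1-j}|\xi|_{m+1}$, and summing gives (a).

In (b) we have $0\le\alpha\le\beta-m\alpha$. Hence $0\le\beta-k\alpha\le(m+1-k)(\beta-m\alpha)$ for $0\le k\le m$. Since $\psi_m(\xi)=O(1)$, it follows that $\alpha$, $\beta$ and $\sum_{k<m}|\psi_k(\xi)|$ are $O(1/\kappa)$. Therefore
$$(\gamma-t)^2+\psi_m(\xi)^2=(\gamma_0-t)^2+\omega^2+O(1/\kappa),\qquad t=0,\pm1.$$
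Subtracting the cases $t=\pm1$ determines $\gamma$. The case $t=0$ then determines $\psi_m(\xi)\ge0$. □

By part (a), we can now fix $\rho$, independently of $m$ and $\kappa$, so that
$$|\xi|_{m+1}\le4(|e_1|_0+1)\quad\Longrightarrow\quad |\alpha-1|\le\rho,\quad|\beta|\le\rho,\quad|\gamma|+\sum_{k\le m}|\psi_k(\xi)|\le\rho.\tag{4.4}$$

We apply operations in the following order.

*Preparation.* Apply finitely many *reflections* $M_+\xi=\xi$, $M_-\xi=2e_1-\xi$. Then impose $\alpha\ge0$ and $\beta\ge0$.

*Phase $m$*, for $m=0,1,2,\dots$. Apply the *shear*
$$M_\pm\xi=\xi\pm(-1)^m\psi_m(\xi)e_3.$$
Then impose $\beta\ge(m+j/J)\alpha$ for $j=1,\dots,J$ in turn, where $J=J_m$ is large.

By (4.1), the feasible set before phase $m$ is
$$\Bigl\{\xi:\ \alpha\ge0,\ \beta\ge m\alpha,\ |\alpha-1|\le\rho,\ |\beta|\le\rho,\ |\gamma|+\sum_{k<m}|\psi_k(\xi)|\le\rho\Bigr\}.\tag{4.5}$$
All feasible sets that occur contain $0$ and $\pm e_3$.

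The shear creates a square wave of very long period whose amplitude $\psi_m$ is almost zero. The inequalities then transfer the amplitude of the previous wave to the new one. The next lemma shows that almost nothing is lost. Put
$$\eta_m=\kappa^{-1}(1-2^{-m-1}),\qquad\varepsilon_m=\kappa^{-2}2^{-m}.$$

**Lemma 4.3.** *Let $\kappa$ be sufficiently large. The number of reflections and the integers $J_m$ can be chosen so that, whenever each $\nu$ is large enough given the earlier choices, the loop $w$ before phase $m$ satisfies, for every rule,*

(i) $\bigl|\|v\|_w^2-|v|_m^2\bigr|\le\eta_m|v|_m^2$ *for all $v\in\mathbb R^3$;*

(ii) $\bigl|\|\xi_w-te_3\|_w^2-|e_1-te_3|_0^2\bigr|\le\eta_m$ *for $t=0,\pm1$;*

(iii) $\psi_m(\xi_w)\le\varepsilon_m$.

*Proof.* We use induction on $m$. By the compactness argument, it suffices to obtain strict inequalities at the end of every ideal chain, with $v$ on the unit sphere in (i).

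*Preparation.* A reflection changes neither the feasible set nor the ideal norm. If it takes $\xi$ to $\xi'$, then (4.3) with $y=2e_1-\xi'$ gives $3|\xi'-e_1|_0^2\le|\xi-e_1|_0^2$. Imposing $\alpha\ge0$ and $\beta\ge0$ does not increase the distance to the feasible point $e_1$. With enough reflections, all ideal chains end as near to $e_1$ as we wish. This settles $m=0$.

*The shear.* Assume (i)–(iii) for $m$. Start an ideal chain at any feasible $\xi$ satisfying (ii) and (iii). Throughout phase $m$ the ideal norm is
$$\|v\|_*^2=\|v\|_w^2+\psi_m(v)^2\|e_3\|_w^2.$$
Since $|e_3|_m=1$, we have $\bigl|\|v\|_*^2-|v|_{m+1}^2\bigr|\le\eta_m|v|_{m+1}^2$. This gives (i) strictly for $m+1$.

We have $0\le\psi_m(\xi)\le\varepsilon_m$, so by (4.4) the point $\xi$ is still feasible after the shear. Let $\xi_0$ be the next point of the chain. Taking $y=\xi$ in (4.3) gives $\|\xi_0-\xi\|_*\le\varepsilon_m\|e_3\|_w$. Hence
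$$\psi_m(\xi_0)=O(\varepsilon_m),\qquad\|\xi_0-te_3\|_*^2=\|\xi-te_3\|_w^2+O(\varepsilon_m)\quad(t=0,\pm1).\tag{4.6}$$
In particular, $\|\xi_0\|_*\le|e_1|_0+1$ for large $\kappa$.

*The inequalities.* Let $\xi_j$ and $\mathbf K^j$ be the point and the feasible set after the $j$th inequality. Now (4.3) says
$$\|\xi_j-y\|_*\le\|\xi_{j-1}-y\|_*\qquad(y\in\mathbf K^j).\tag{4.7}$$
So the distances to $0$ and $\pm e_3$ do not increase. Let $F_j$ be the half-plane $\{\alpha\ge0,\ \beta=(m+j/J)\alpha\}$. In the norm $\|\cdot\|_*$, consecutive half-planes meet at an angle at most $\delta=C_m/J$, with $C_m$ independent of $J$. Take $J$ so large that $\delta<1/2$.

If $\xi_{j-1}\in\mathbf K^j$, then (4.7) gives $\xi_j=\xi_{j-1}$. Otherwise call step $j$ *active*. In that case $\xi_{j-1}$ lies between $F_{j-1}$ and $F_j$. Its orthogonal projection $y$ onto the plane of $F_j$ lies in $F_j$ and satisfies $\|\xi_{j-1}-y\|_*\le\delta\|\xi_{j-1}\|_*$. By (4.4), both $y$ and $2y$ belong to $\mathbf K^j$. So (4.7) gives
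$$\|\xi_j-y\|_*\le\delta\|\xi_{j-1}\|_*,\qquad\|\xi_j-2y\|_*\le\|\xi_{j-1}-2y\|_*=\|\xi_{j-1}\|_*.\tag{4.8}$$
The second inequality implies
$$\|\xi_j\|_*\ge2\|y\|_*-\|\xi_{j-1}\|_*\ge(1-2\delta^2)\|\xi_{j-1}\|_*.$$

Since $J\delta^2\to0$, the loss $\|\xi_0\|_*-\|\xi_J\|_*$ tends to zero as $J\to\infty$, uniformly over the chains. The squared distances to $\pm e_3$ are nonincreasing and sum to $2\|\xi_j\|_*^2+2\|e_3\|_*^2$, so their losses tend to zero too. For large $\kappa$, independent of $m$, the error $O(\varepsilon_m)$ in (4.6) is less than $\eta_{m+1}-\eta_m=\kappa\varepsilon_m/4$. Thus (ii) holds strictly for $m+1$ when $J$ is large.

Some step is active. Otherwise $\xi_0$ would satisfy $\beta\ge(m+1)\alpha$, and Lemma 4.2(b) would give $\psi_m(\xi_0)=\omega+O(1/\kappa)$. For large $\kappa$ this contradicts (4.6).

Let $j$ be the last active step, so that $\xi_J=\xi_j$. At this point,
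$$\beta-(m+1)\alpha\le\beta-(m+j/J)\alpha.$$
By the first inequality of (4.8), the right side tends to zero uniformly as $J\to\infty$. So (iii) holds strictly for $m+1$ when $J$ is large. □

### 4.3. The limit image

We can now let the number of phases tend to infinity.

**Theorem 4.4.** *Let $r\in\{2,4\}$ and $L\ge1$. There are constants $c,C>0$ and a doubly periodic set $U\subset(r\mathbb Z)^2$ of missing pixels, depending only on $r$ and $L$, with the following property. For all thresholds satisfying (2.1) and every $R\ge1$, there are an image $g$ with finitely many values, all in $[1,C]$, and times $\tau_0<\tau_1<\cdots$ such that:*

(a) *for every $\varepsilon>0$, $g$ agrees with a doubly periodic image outside a set of upper density at most $\varepsilon$;*

(b) *for every $R$-local rule, the iterates (1.1) satisfy*
$$\limsup_{n\to\infty}f_n(p)-\liminf_{n\to\infty}f_n(p)\ge c$$
*on a set of pixels of lower density at least $c$;*

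(c) *for every $R$-local rule and all $m\ne m'$, we have $|f_{\tau_m}-f_{\tau_{m'}}|\ge c$ on a set of lower density at least $c$.*

*Proof.* Carry out the construction of Section 4.2, numbering the operations $u=1,2,\dots$. After phase $m$, choose a time $\tau_m$, larger than the earlier ones, at which the iterate for the current loop is within $\omega/8$ of its limit at every pixel and for every rule. This is possible by Lemma 2.1(c).

Before operation $u$, only finitely many times have been chosen. By locality and Proposition 3.3(a), there is a distance $\Delta_u\ge0$ with the following property. The instructions within $\Delta_u$ of a site $i$ determine the image on that site. They also determine the image and the iterates at the chosen times on $p_{i,3}+(2W\mathbb Z,0)$.

Let $E_u$ be the set of sites within $\Delta_u$ of those overwritten by operation $u$. It consists of intervals, of length independent of $\nu$, around the odd multiples of $\nu P$. We may therefore enlarge $\nu$ so that $\nu>u$, $E_u\cap[-u,u]=\emptyset$, and
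$$\#(E_u\cap[-N,N])\le\tfrac1{10}2^{-u}(2N+1)\qquad\text{for all }N.\tag{4.9}$$

Each site is overwritten only finitely often, so the loops converge site by site to a program $w$. Put $g=g_w$. This image agrees with the periodic image after operation $u$, except on the sites in $\bigcup_{u'>u}E_{u'}$. Thus (4.9) proves (a).

Call a site *good* if it lies in no $E_u$. The good sites have lower density at least $9/10$. Let $\xi=(\alpha,\beta,\gamma)$ be the limit parameter of the loop after phase $m$. By Lemma 4.1(a), the third coordinate of its run at a good site $i$ is
$$s_i\Bigl(\gamma+\sum_{k\le m}s_{i,k}\psi_k(\xi)\Bigr).$$
Here $s_i=\pm1$ comes from the reflections. The sign $s_{i,k}$ is $(-1)^k$ on the set $[-\nu P,\nu P)+4\nu P\mathbb Z$ belonging to the shear of phase $k$, and is $-(-1)^k$ elsewhere.

By (4.5) and Lemma 4.3 for $m+1$, Lemma 4.2(b) applies to $\xi$. For large $\kappa$, the displayed coordinate is therefore within $\omega/8$ of $s_i(\gamma_0+s_{i,m}\omega)$. Since $i$ is good, later operations change neither $g$ nor $f_{\tau_m}$ at the pixels $p\in p_{i,3}+(2W\mathbb Z,0)$. At these pixels,
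$$\bigl|f_{\tau_m}(p)-g(p)-s_i(\gamma_0+s_{i,m}\omega)\bigr|\le\omega/4\qquad\text{for all }m.\tag{4.10}$$

For fixed $i$, we have $s_{i,m}=(-1)^m$ for all large $m$. So these pixels oscillate by at least $3\omega/2$.

Now let $m<m'$. The sequence $i\mapsto s_{i,m'}$ changes sign under a shift by half of its period, and this shift leaves $i\mapsto s_{i,m}$ unchanged. The two sequences therefore differ on a periodic set of density $1/2$. The good sites in this set have lower density at least $2/5$. At their pixels, (4.10) gives $|f_{\tau_m}-f_{\tau_{m'}}|\ge3\omega/2$.

The pixels $p_{i,3}+(2W\mathbb Z,0)$ occupy one row in every $96r$, and one pixel in every $2W$ of that row. Hence (b) and (c) hold with $c=\min\{\omega,\,1/(480rW)\}$. □

## 5. Remarks on Finite Images

### 5.1. No rate independent of the size

Crop the image and the mask of Theorem 4.4 to $[-N,N]^2$, and run (1.1) with the symmetric boundary conditions of [7]. Initialize by a fixed $R$-local rule, using arbitrary values in $[-R,R]$ at the missing pixels within distance $R$ of the boundary. Denote the iterates by $f^N_n$ and the root mean square norm by $\|\cdot\|_{\rm rms}$. Let $\mathbf F_N$ be the set of fixed points, that is, the minimizers of [7, (4.1)].

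**Corollary 5.1.** *Let $c'=c^{3/2}/4$. For every $M\ge1$ and all sufficiently large $N$, the iterates $f^N_{\tau_0},\dots,f^N_{\tau_M}$ are at pairwise root mean square distance at least $2c'$. Moreover,*
$$\|f_n^N-f^*\|_{\rm rms}\ge c'\qquad\text{for all } n\le\tau_{M-1}\text{ and all }f^*\in\mathbf F_N.$$

*Proof.* For $n\le\tau_M$, locality shows that $f_n^N=f_n$ outside a boundary layer whose width does not depend on $N$. The first claim follows from Theorem 4.4(c).

Inequality (2.2) holds for any finite tight frame, so $\|f_n^N-f^*\|_{\rm rms}$ is nonincreasing in $n$. For $n\le\tau_{M-1}$ we obtain
$$2c'\le\|f^N_{\tau_M}-f^N_{\tau_{M-1}}\|_{\rm rms}\le2\|f_n^N-f^*\|_{\rm rms}.\qquad\square$$

Thus the gray range, the thresholds and the size of the holes do not bound the number of iterations needed. They do not even bound the number of times that the iterates move by a fixed root mean square amount.

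### 5.2. The stopping test

The experiments in [7] stop when $\|f_{n+1}-f_n\|_2/\|g\|_2$ falls below a tolerance. The functional in [7, (4.1)] lies between $0$ and $\frac12\|f\|_2^2$ and has a 1-Lipschitz gradient [7, Lemma 4.2]. Each step therefore lowers it by at least $\frac12\|f_{n+1}-f_n\|_2^2$. The increments are nonincreasing in norm, so
$$\|f_{n+1}-f_n\|_2\le\|f_0\|_2/\sqrt{n+1}.$$
On our crops, the ratio $\|f_0\|_2/\|g\|_2$ is bounded. Any positive tolerance is thus met within a number of steps independent of $N$. By Corollary 5.1, for large $N$ the algorithm then stops at root mean square distance at least $c'$ from every minimizer, and $c'$ does not depend on the tolerance.

## 6. Conclusions and Perspectives

The convergence theorem of [7] holds for periodic data, but fails for some images with finitely many gray values that are limits of periodic images in mean square. It fails both pixelwise and in mean square, for the framelets and thresholds used in [7], and with isolated missing pixels. On finite images, it has no quantitative form for the iterates that depends only on the gray range, the algorithm's parameters and the size of the holes.

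Our image is artificial and depends on $R$. The guaranteed oscillation is a small fixed fraction of its gray range, and we have not estimated the times $\tau_m$. We do not know whether divergence can occur with positive probability when the gray values are independent and identically distributed.
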